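# The Cost of Learning Price Impact in Portfolio Execution

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor liquidates a sequence of portfolios of $m$ assets and must learn the linear price impact matrices from her own trades. We determine the minimax total excess of her mean-variance cost over that of an informed investor. We assume that the impact matrices are symmetric, that the combined impact matrix is known up to a fixed relative error, and that every order combines $d$ fixed baskets with weights in $[1,2]$. Each schedule has at most $N$ periods and is fixed before its execution begins. Let $\sigma^2$ be the noise level, let $\Lambda$ be the cumulative signal-to-noise ratio per asset, and let $\ell=\log\Lambda$. Suppose that $m$ and $\Lambda$ are large, that $4\le N\le\Lambda$, and that one execution contributes at most one to $\Lambda$. Without trading constraints, the excess cost in the worst market has exact order
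$$m\sigma^2\,\ell\,\min\{m,\ \ell\log(1+N/\ell)\}.$$
When only sales are permitted, its order is, up to one factor of $\ell$,
$$m\sigma^2\min\{m,\ \Lambda^{d/(d+2)},\ N^{2/(d+1)}\Lambda^{(d-1)/(d+1)}\}.$$
Thus a number of executions linear in $m$ suffices for any fixed relative accuracy, although the number of unknown parameters is quadratic in $m$. For large portfolios, the sell-only constraint can raise the cost of learning from polylogarithmic to polynomial. One policy, which penalizes unfamiliar trades, attains both upper bounds. Without symmetry, the number of executions needed can be quadratic in $m$.

**Keywords:** price impact, execution cost problem, estimation error, minimax regret, sell-only constraints

## 1 Introduction

In the model of Almgren and Chriss (2000), the best way to liquidate a portfolio depends on a temporary impact matrix $H$ and a permanent impact matrix $\Gamma$. For $m$ assets these matrices have on the order of $m^2$ entries. The data from which they are estimated are noisy, and an investor pays for such data by trading.

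Moazeni, Coleman and Li (2008) study how errors in these matrices affect the optimal strategy. They show that the strategy depends only on a combined impact matrix $\Theta$, suggest estimating $\Theta$ directly, and bound the response of the strategy to a given perturbation. Their analysis and simulations identify three stabilizing influences: symmetry of $\Gamma$, risk aversion, and the restriction that every trade be a sale. They call this restriction a short selling constraint; we call it the *sell-only* constraint.

A perturbation bound treats the estimation error as given. For an investor who trades repeatedly, however, the error depends on her earlier trades, and much of it may be irrelevant to her later ones. We ask how much she must lose, in total, by not knowing the impact matrices. This loss is called the *regret*.

For a single security, Park and Van Roy (2015) obtain a polylogarithmic regret bound in a parametric model, and Neuman and Zhang (2023) obtain sublinear regret for an unknown propagator. For several assets, Hey, Neuman and Tuschmann (2025) give confidence bounds for a constrained ridge estimator computed from offline data. These works do not determine how the unavoidable regret depends on the number of assets or on trading constraints. We know of no earlier matching bounds for either dependence.

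In this paper, we consider symmetric impact matrices for which $\Theta$ is known up to a fixed relative error. We first give a policy whose regret is controlled by the effective dimension of the trades that an *informed* investor would make. This bound holds for every bounded sequence of orders fixed in advance, with or without constraints. The policy does not try to identify $\Theta$.

We then compute that dimension when orders combine $d$ baskets with comparable weights, and we prove lower bounds for all policies. The precise ranges are stated in Theorem 2.1. Without constraints, the effective dimension is polylogarithmic. With the sell-only constraint, and with enough assets and periods, the regret grows with exponent $d/(d+2)$. This is the exponent of nonparametric regression of a Lipschitz function of $d$ variables, although the impact model is linear. It equals $1/3$ even when the same portfolio is sold every time. Finally, an example shows that the linear dependence on $m$ fails without symmetry.

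Several ingredients come from earlier work. The log-determinant analysis of least squares goes back to Lai and Wei (1982); see also Vovk (2001) and Azoury and Warmuth (2001). Pessimism about impact estimates is used by Moazeni, Coleman and Li (2013) for robust execution, and by Neuman, Stockinger and Zhang (2023) for offline learning. Solutions of Sylvester equations are known to have low numerical rank under conditions like ours, e.g., see Beckermann and Townsend (2017). Our covering argument follows an idea of Dudley (1974). The van Trees inequality is an established tool for regret lower bounds, e.g., see Keskin and Zeevi (2014), and the asymmetric example adapts Shamir (2013). The main new steps are the replacement of the investor's trades by the optimal trades in the log-determinant, and the sell-only markets constructed in §5.3.

The model and the main theorem are stated in §2. The policy is analyzed in §3, and the upper bounds are completed in §4. Lower bounds are proved in §5, and §6 concludes.

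Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|_2$ is the spectral norm. We write $\|X\|_A^2=\operatorname{tr}(X^TAX)$, and $e_k$ for a coordinate vector. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on the parameters $\rho$ and $d$ defined below.

## 2 The Repeated Portfolio Execution Problem

An order $S\in\mathbb R^m$ is liquidated in $N$ periods of length $\tau$. A strategy is a matrix $X=[n_1,\dots,n_N]$ with $\sum_kn_k=S$ and $n_k\in\mathcal K$. Here $\mathcal K=\mathbb R^m$ without constraints, and $\mathcal K=\mathbb R^m_+$ in the sell-only case. The positions are $x_k=\sum_{l>k}n_l$. Market prices and execution prices are observed, and follow
$$P_k=P_{k-1}+\tau^{1/2}\xi_k-\Gamma n_k,\qquad \tilde P_k=P_{k-1}-\tfrac1\tau Hn_k+\xi'_k. \tag{1}$$
The shocks are independent centered Gaussian vectors. Their covariances, $C$ for $\xi_k$ and $C_e$ for $\xi'_k$, are known and may be singular. The model of Moazeni, Coleman and Li (2008) has $C_e=0$. We allow execution noise because otherwise $Hn_k$ is observed without error.

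Except in §5.4, $H$ and $\Gamma$ are symmetric. Let $\mu\ge0$ be the risk aversion parameter. The mean of the cost $P_0^TS-\sum_kn_k^T\tilde P_k$, plus $\mu$ times its variance, equals $\frac12S^T\Gamma S+J_\Theta(X)$, where
$$J_\Theta(X)=\frac12\sum_{k=1}^N\|n_k\|_\Theta^2+\frac12\sum_{k=1}^{N-1}\|x_k\|_Q^2,\qquad \Theta=\frac2\tau H-\Gamma+2\mu C_e,\qquad Q=2\mu\tau C. \tag{2}$$
For $\Theta\succ0$, denote the unique optimal strategy by $X^*_\Theta(S)$ and its value by $\phi_\Theta(S)$. Since $J_\Theta$ is a quadratic form in $X$, the function $\sqrt{\phi_\Theta}$ is subadditive and positively homogeneous on $\mathcal K$.

The prices give a regression for $\Theta$ itself:
$$y_k\stackrel{\rm def}{=}P_{k-1}+P_k-2\tilde P_k+2\mu C_en_k=\Theta n_k+\tau^{1/2}\xi_k-2\xi_k'. \tag{3}$$
The investor knows a reference matrix $\Theta_0\succ0$ and numbers $0<\rho<1$ and $\sigma>0$ such that
$$(1-\rho)\Theta_0\preceq\Theta\preceq(1+\rho)\Theta_0,\qquad \tau C+4C_e\preceq\sigma^2(\Theta_0+Q/4). \tag{4}$$
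If $\mu>0$ and $\frac2\tau H-\Gamma\succeq0$, the first condition implies the second with $\sigma^2=4/\mu$. Thus risk aversion caps the effective noise level.

Orders $S_1,\dots,S_K\in\mathcal K$ are fixed in advance and arrive in sequence. A *policy* chooses the strategy $X_t$ for $S_t$, possibly at random, using the prices observed in earlier executions. With $X_t^*=X^*_\Theta(S_t)$, its regret is
$$R=\mathbf E\sum_{t=1}^K\Delta_t,\qquad \Delta_t=J_\Theta(X_t)-J_\Theta(X_t^*).$$

For the minimax problem, fix $m,N,K,d,\rho,\sigma$ and a cost scale $v>0$. A *market* consists of known data $\tau,\mu,C,C_e,\Theta_0$ satisfying the second condition in (4), a number of periods between $2$ and $N$, and orders
$$S_t=\sum_{i=1}^d\alpha_{ti}b_i,\qquad \alpha_{ti}\in[1,2],\quad b_i\in\mathcal K,\quad \phi_{\Theta_0}(b_i)\le v. \tag{5}$$
The *minimax regret* is
$$\sup_{\text{markets}}\ \inf_{\text{policies}}\ \sup_{H,\Gamma}\ R,$$
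where $H$ and $\Gamma$ range over symmetric matrices satisfying (4). Denote it by $\mathcal R$ without constraints and by $\mathcal R_+$ in the sell-only case. Define
$$\Lambda=\frac{Kv}{m\sigma^2},\qquad \ell=\log\Lambda.$$

**Theorem 2.1.** *There is a constant $c_0=c_0(\rho,d)$ with the following property. Assume $m\ge c_0$, $\Lambda\ge c_0$, $4\le N\le\Lambda$ and $v\le m\sigma^2$. Then*

(a) $\mathcal R\asymp m\sigma^2\,\ell\,\min\{m,\ \ell\log(1+N/\ell)\}$.

(b) $m\sigma^2\,\Phi\lesssim\mathcal R_+\lesssim m\sigma^2\,\Phi\,\ell$, *where*
$$\Phi=\min\{m,\ \Lambda^{d/(d+2)},\ N^{2/(d+1)}\Lambda^{(d-1)/(d+1)}\}.$$

In both minima, the term $m$ corresponds to learning the whole matrix. For example, take $N=5$, $d=3$ and $m\ge\sqrt\Lambda$. Then $\mathcal R\asymp m\sigma^2\log\Lambda$, whereas $\mathcal R_+\gtrsim m\sigma^2\sqrt\Lambda$.

In the proofs we multiply trades by $\Theta_0^{1/2}$ and prices by $\Theta_0^{-1/2}$, so that $\Theta_0=I$. The orthant then becomes a *simplicial cone*, that is, a set $\{n:An\ge0\}$ with $A$ invertible. Conversely, a problem with such a cone and reference matrix $I$ is a sell-only problem in the variables $An$, with reference matrix $(AA^T)^{-1}$.

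## 3 The Regret of a Cautious Execution Policy

In this section $\mathcal K$ is any closed convex cone. We assume (4) with $\Theta_0=I$, and $\phi_I(S_t)\le\bar v$ for every $t$. Condition (5) is not needed. Set
$$\kappa=\frac1{1-\rho},\qquad b=60\kappa,\qquad \lambda=\max\{m\sigma^2,\ 2\kappa(2+b)\bar v\},\qquad M=I+Q/4.$$
Abbreviate $\|A\|_{M^{-1}}$ as $|A|$, so that $|A|\le\|A\|$. The matrix $E=\Theta-I$ belongs to
$$\mathcal B=\{A:A=A^T,\ \|A\|_2\le\rho\}.$$
By (3), execution $t$ reveals $Y_t=EX_t+\mathcal N_t$. The columns of $\mathcal N_t$ are independent and centered, with covariance at most $\sigma^2M$.

The *cautious policy* computes
$$V_t=\lambda I+\sum_{s<t}X_sX_s^T,\qquad \hat E_t=\arg\min_{A\in\mathcal B}F_t(A),\qquad F_t(A)=\lambda|A|^2+\sum_{s<t}|Y_s-AX_s|^2,$$
and trades
$$X_t=X^*_{\tilde\Theta_t}(S_t),\qquad \tilde\Theta_t=I+\hat E_t+b\lambda V_t^{-1}. \tag{6}$$
The last term overstates the impact in directions that have seldom been traded. Each execution requires the solution of two convex programs. The policy does not use $K$ or the future orders.

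Since $\kappa^{-1}I\preceq\tilde\Theta_t\preceq(2+b)I$, we have $\|X_t\|^2\le2\kappa(2+b)\bar v\le\lambda$. Write
$$\langle A,B\rangle_t=\operatorname{tr}(A^TV_t^{-1}B),\qquad \|A\|_{(t)}^2=\langle A,A\rangle_t,\qquad D_t=(I+X_t^TV_t^{-1}X_t)^{-1/2}.$$
Then
$$\tfrac12I\preceq D_t^2\preceq I,\qquad V_{t+1}^{-1}=V_t^{-1}-V_t^{-1}X_tD_t^2X_t^TV_t^{-1}. \tag{7}$$

We first bound the error in predicting the impact of the trades actually made. The usual ridge bound contains a term $\lambda\|E\|^2$, which may be of order $m^2\sigma^2$. The next lemma avoids it.

**Lemma 3.1.** *Let $\Xi=\sum_t\|X_t\|_{(t)}^2$. Then $\mathbf E\sum_t|(\hat E_t-E)X_t|^2\le60\lambda\,\mathbf E\,\Xi$.*

*Proof.* Let $G_t=V_t-\lambda I$ and $Z_t=\sum_{s<t}\mathcal N_sX_s^T$. Omit the subscript on $V$, $G$ and $Z$ when it is $K+1$. The unconstrained minimizer of $F_t$ is $A_t=(EG_t+Z_t)V_t^{-1}$.

For $A\in\mathcal B$, optimality gives $F_t(A)\ge F_t(\hat E_t)+|(A-\hat E_t)V_t^{1/2}|^2$. Completing the square gives, for any matrix $Y$,
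$$\min_A\{|AV_t^{1/2}|^2+|Y-AX_t|^2\}=|YD_t|^2.$$
Hence $\min_{\mathcal B}F_{t+1}\ge\min_{\mathcal B}F_t+|(Y_t-\hat E_tX_t)D_t|^2$. Without the constraint, the same recursion holds with equality and with $A_t$ in place of $\hat E_t$. Therefore
$$\sum_t|(Y_t-\hat E_tX_t)D_t|^2\le\sum_t|(Y_t-A_tX_t)D_t|^2+\min_{A\in\mathcal B}|(A-A_{K+1})V^{1/2}|^2.$$
Take expectations. The terms linear in $\mathcal N_t$ vanish from the two sums, and the terms $|\mathcal N_tD_t|^2$ cancel. Since $E-A_t=(\lambda E-Z_t)V_t^{-1}$ and $\|\lambda EV_t^{-1}X_t\|^2\le\lambda\|X_t\|_{(t)}^2$, we obtain
$$\frac12\mathbf E\sum_t|(\hat E_t-E)X_t|^2\le2\lambda\mathbf E\,\Xi+2\mathbf E\,T_1+2\mathbf E\,T_2, \tag{8}$$
where
$$T_1=|ZV^{-1/2}|^2+\sum_t|Z_tV_t^{-1}X_tD_t|^2,\qquad T_2=\min_{A\in\mathcal B}\|(A-EGV^{-1})V^{1/2}\|^2.$$

By (7), the expectation of $|Z_{t+1}V_{t+1}^{-1/2}|^2$, given the earlier executions, is at most
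$$|Z_tV_t^{-1/2}|^2-|Z_tV_t^{-1}X_tD_t|^2+m\sigma^2\|X_t\|_{(t)}^2.$$
Summation gives $\mathbf E\,T_1\le\lambda\mathbf E\,\Xi$.

To bound $T_2$, let $u_j$ be orthonormal eigenvectors of $G$ with eigenvalues $g_j$. Let $\mathcal U$ be the span of the $r$ eigenvectors with $g_j>\lambda$, and let $P$ be the orthogonal projection onto $\mathcal U+E\mathcal U$. The matrix $A=PEP$ lies in $\mathcal B$, agrees with $E$ on $\mathcal U$, and satisfies $\|A\|^2\le2r$. For this $A$, the contribution of $u_j$ to the squared norm is
$$(g_j+\lambda)\Big\|Au_j-\frac{g_j}{g_j+\lambda}Eu_j\Big\|^2.$$
It is at most $\lambda$ when $g_j>\lambda$, and at most $4\lambda\|Au_j\|^2+g_j$ otherwise. Thus
$$T_2\le9\sum_j\min\{g_j,\lambda\}\le13\lambda\log\det(V/\lambda)=13\lambda\sum_t\log\det D_t^{-2}\le13\lambda\,\Xi.$$
Substitution in (8) proves the lemma. □

**Theorem 3.1.** *Let $G^*=\sum_tX_t^*X_t^{*T}$. Under the assumptions of this section, the cautious policy satisfies*
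$$R\le c(\rho)\,\lambda\log\det(I+G^*/\lambda). \tag{9}$$

*Proof.* Let $U_t=X_t-X_t^*$. The columns of $U_t$ sum to zero, so its positions $z_k$ satisfy $z_0=z_N=0$. Consequently $\|U_t\|_Q^2\le4\sum_k\|z_k\|_Q^2$, and optimality of $X_t^*$ gives
$$\Delta_t\ge J_\Theta(U_t)\ge\frac1{2\kappa}\|U_t\|_M^2\ge\frac1{2\kappa}\|U_t\|^2. \tag{10}$$
Moreover, $\Delta_t=\langle\nabla J_\Theta(X_t),U_t\rangle-J_\Theta(U_t)$, while $\langle\nabla J_{\tilde\Theta_t}(X_t),U_t\rangle\le0$. Hence
$$\Delta_t\le-\langle(\tilde\Theta_t-\Theta)X_t,U_t\rangle-\frac1{2\kappa}\|U_t\|_M^2\le\frac\kappa2|(\hat E_t-E)X_t|^2-b\lambda\langle X_t,U_t\rangle_t. \tag{11}$$

Let the $r$ orthonormal columns of $W$ span the eigenspaces of $G^*$ with eigenvalues above $\lambda$. Write $X_t^*=X_t^\circ+X_t^\perp$, with $X_t^\circ=WW^TX_t^*$. With $\mathcal D=\log\det(I+G^*/\lambda)$, we have
$$\lambda r+\sum_t\|X_t^\perp\|^2\le\lambda\mathcal D/\log2. \tag{12}$$
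Let $\Pi_t$ be the projection onto the range of $W$ that is orthogonal for $\langle\cdot,\cdot\rangle_t$, and let $p_t=\|\Pi_tX_t\|_{(t)}^2$. Then
$$\begin{aligned}-\langle X_t,U_t\rangle_t&=-\|X_t\|_{(t)}^2+\langle X_t,X_t^\perp\rangle_t+p_t-\langle\Pi_tX_t,U_t+X_t^\perp\rangle_t\\&\le-\tfrac12\|X_t\|_{(t)}^2+\tfrac1{2\lambda}\|X_t^\perp\|^2+p_t+\sqrt{p_t/\lambda}\,\big(\|U_t\|+\|X_t^\perp\|\big).\end{aligned}$$
Insert this in (11), sum, and take expectations. Since $b=60\kappa$, the negative term cancels the prediction error bounded in Lemma 3.1. By (10) and Young's inequality, the term containing $\|U_t\|$ is at most $\Delta_t/2$ plus a constant times $\lambda p_t$. Therefore
$$R\lesssim\lambda\,\mathbf E\sum_tp_t+\sum_t\|X_t^\perp\|^2. \tag{13}$$

If $r=0$, then $p_t=0$ and we are done. Otherwise let $B_t=W^TV_t^{-1}W$, so that $p_t=\|B_t^{-1/2}W^TV_t^{-1}X_t\|^2$. By (7) and concavity of $\log\det$,
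$$\log\det B_{t+1}\le\log\det B_t-p_t/2.$$
Also $B_1=I/\lambda$, $B_{K+1}\succeq(W^TV_{K+1}W)^{-1}$, and $V_{K+1}\preceq\lambda I+2G^*+2\sum_tU_tU_t^T$. The function $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices. Together with (10) and Jensen's inequality, this yields
$$\mathbf E\sum_tp_t\le4\mathcal D+2r\log\Big(1+\frac{4\kappa R}{\lambda r}\Big)\le4\mathcal D+2r\log\frac1\varepsilon+\frac{8\kappa\varepsilon R}{\lambda}$$
for every $\varepsilon\in(0,1]$. The regret is finite because the trades are bounded. Choose $\varepsilon=\varepsilon(\rho)$ small enough to absorb the last term in (13), and apply (12). □

The right side of (9) involves only the optimal trades. Directions in which those trades are small contribute little, however poorly $\Theta$ is estimated there.

## 4 The Effective Dimension of Optimal Execution Strategies

We now assume (5), which implies $\phi_\Theta(S_t)\lesssim v$ and $\operatorname{tr}G^*\lesssim Kv$. Call a subspace of $\mathbb R^m$ *$\varepsilon$-sufficient* if its orthogonal projection $P$ satisfies $\|(I-P)X_t^*\|^2\lesssim\varepsilon^2v$ for every $t$. The bounds below increase with $N$, so we may assume that there are exactly $N$ periods.

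### 4.1 Unconstrained Strategies

The optimality conditions are $\Theta(n_k-n_{k+1})=Qx_k$ for $1\le k<N$. Taking differences gives $\Theta X\mathcal L+QX=QSe_1^T$, where $\mathcal L$ is the Laplacian of a path with $N$ vertices. Its orthonormal eigenvectors are $\psi_0=\mathbf 1/\sqrt N$ and $\psi_1,\dots,\psi_{N-1}$, whose entries and eigenvalues are
$$\psi_j(k)=\sqrt{\frac2N}\cos\frac{(k-\frac12)j\pi}N,\qquad \omega_j=4\sin^2\frac{j\pi}{2N}\ge\frac{4j^2}{N^2}.$$
Thus the optimal strategy satisfies
$$X\psi_0=S/\sqrt N,\qquad X\psi_j=\psi_j(1)f(\omega_j)\quad(j\ge1),\qquad f(\omega)=(\omega\Theta+Q)^{-1}QS. \tag{14}$$

**Proposition 4.1.** *Let $\mathcal K=\mathbb R^m$. For every integer $p\ge1$, there is a $2^{-p}$-sufficient subspace of dimension $\lesssim p\log(1+N/p)$.*

*Proof.* The optimal strategy is linear in $S$, so all optimal trades lie in a space of dimension at most $dN$. This settles the case $N\le p$.

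Let $N>p$. Include the vectors $X^*_\Theta(b_i)\psi_j$ for $j<p$. The remaining $\omega_j$ are covered by at most $1+2\log_2(N/p)$ intervals $[w/2,w]$. For each interval, put $A_w=(w\Theta+Q)^{-1}\Theta$. Iterating the identity $f(\omega)=f(w)+(w-\omega)A_wf(\omega)$ gives
$$f(\omega)=\sum_{i=0}^{p-1}(w-\omega)^iA_w^if(w)+(w-\omega)^pA_w^pf(\omega).$$
The operator norm of $A_w$ for $\|\cdot\|_\Theta$ is at most $1/w$. For $\omega\in[w/2,w]$, the last term therefore has $\Theta$-norm at most $2^{-p}\|f(\omega)\|_\Theta$. Include the $p$ vectors $A_w^if(w)$ for each interval and each basket, and sum the squared errors over $j$. □

### 4.2 Sell-Only Strategies

Under constraints, the strategy is no longer linear in $S$. The following two estimates take the place of (14).

**Lemma 4.1.** *Let $\mathcal K$ be a closed convex cone, and let $X=X^*_\Theta(S)$ and $X'=X^*_\Theta(S')$. Then*
$$\sum_{k=1}^{N-1}k(k-1)\|n_k-n_{k+1}\|_\Theta^2\le2\phi_\Theta(S), \tag{15}$$
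$$\tfrac18\|X-X'\|_\Theta^2\le\tfrac12\phi_\Theta(S)+\tfrac12\phi_\Theta(S')-\phi_\Theta\big(\tfrac{S+S'}2\big). \tag{16}$$

*Proof.* Moving $n_k$ and $n_{k+1}$ toward their average preserves feasibility. With $q_k=\|x_k\|_Q^2$, the optimality condition for this direction gives
$$\|n_k-n_{k+1}\|_\Theta^2\le x_k^TQ(x_{k-1}-2x_k+x_{k+1})\le\tfrac12(q_{k-1}-2q_k+q_{k+1}).$$
Multiply by $k(k-1)$ and sum. On the right, $q_0$ has coefficient zero, $q_N=0$, and every other $q_k$ has coefficient at most one. This proves (15). For (16), use the feasible strategy $(X+X')/2$ and the parallelogram identity. □

**Proposition 4.2.** *Let $\mathcal K$ be a closed convex cone. For every $\varepsilon\in(0,1]$, there is an $\varepsilon$-sufficient subspace of dimension $\lesssim\varepsilon^{1-d}\min\{N,\varepsilon^{-1}\log N\}$.*

*Proof.* By homogeneity, it suffices to treat the orders $S(\alpha)=b_d+\sum_{i<d}\alpha_ib_i$ with $\alpha\in[\frac12,2]^{d-1}$. The function $\phi_\Theta(S(\alpha))/v$ is convex, nonnegative and $\lesssim1$ on $[0,3]^{d-1}$. It therefore has subgradients $s(\alpha)$ of norm $\lesssim1$ on the smaller cube. For two such orders, the right side of (16) is at most
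$$\frac v4\langle s(\alpha)-s(\alpha'),\alpha-\alpha'\rangle\le\frac v{16}\big\|\alpha+s(\alpha)-\alpha'-s(\alpha')\big\|^2.$$
Divide the bounded set of points $\alpha+s(\alpha)$ into $\lesssim\varepsilon^{1-d}$ parts of diameter at most $\varepsilon$, and choose one order from each. Every optimal strategy under consideration is within distance $\lesssim\varepsilon\sqrt v$ of the strategy for a chosen order. When $d=1$, one order suffices.

Next divide the periods into consecutive blocks. The block that starts at $a$ ends at $a'=\min\{N,a+\lfloor\varepsilon(a-1)\rfloor\}$. There are $\lesssim\min\{N,\varepsilon^{-1}\log N\}$ blocks. The Cauchy–Schwarz inequality gives
$$\sum_{k=a}^{a'}\|n_k-n_a\|^2\le\varepsilon^2\sum_{k=a}^{a'-1}k(k-1)\|n_k-n_{k+1}\|^2.$$
By (15), the first trades of the blocks, over all chosen orders, span an $\varepsilon$-sufficient subspace. □

*Proof of the upper bounds in Theorem 2.1.* Apply Theorem 3.1 with $\bar v=4d^2v$, so that $\lambda\asymp m\sigma^2$. Let $g_1\ge g_2\ge\cdots$ be the eigenvalues of $G^*$. An $\varepsilon$-sufficient subspace of dimension $r$ gives $\sum_{j>r}g_j\lesssim Kv\varepsilon^2$. Hence
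$$\mathcal D=\log\det(I+G^*/\lambda)\lesssim r\ell+\Lambda\varepsilon^2.$$
In all cases, $\mathcal D\lesssim m\ell$. Proposition 4.1 with $p=\lceil\ell\rceil$ now proves the upper bound in (a).

For (b), Proposition 4.2 and the trace bound imply
$$g_j\le\frac2j\sum_{i>j/2}g_i\lesssim Kv\,(\log N)^{2/d}\,j^{-(d+2)/d}.$$
For $s>1$, comparison with an integral gives $\sum_j\log(1+aj^{-s})\le c(s)a^{1/s}$. Therefore
$$\mathcal D\lesssim(\log N)^{2/(d+2)}\Lambda^{d/(d+2)}.$$
When $d\ge2$, the other dimension bound in Proposition 4.2 gives $g_j\lesssim KvN^{2/(d-1)}j^{-(d+1)/(d-1)}$. Consequently $\mathcal D\lesssim N^{2/(d+1)}\Lambda^{(d-1)/(d+1)}$. When $d=1$, the rank of $G^*$ is at most $N$, so $\mathcal D\lesssim N\ell$. Since $\log N\le\ell$, these bounds give $\mathcal D\lesssim\Phi\ell$. □

## 5 Lower Bounds on the Regret

### 5.1 A Reduction to Markets with Known Impact

We show that each direction that is traded sufficiently, and is orthogonal to the orders, can be made to cost a multiple of $m\sigma^2$. To do so, we add assets whose cross impact with these directions is unknown.

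A *core* has $m_0\le m/2$ assets, $L\le N$ periods, impact matrix $I$, and a risk matrix $Q\succeq0$. Its cone is the whole space or is simplicial. It has orders $S_1,\dots,S_T$ of the form (5), with $\phi_I(b_i)\le v/2$. Denote their optimal strategies by $A_1,\dots,A_T$.

**Lemma 5.1.** *There is a constant $\delta_0=\delta_0(\rho)\in(0,\frac12]$ with the following property. Let $m\ge4$, and let a core be given. Let $W$ have $r$ orthonormal columns, each orthogonal to every $S_t$. Suppose that the matrices $Z_t=W^TA_t$ satisfy*
$$\frac1T\sum_{t=1}^TZ_tZ_t^T=\operatorname{diag}(g_1,\dots,g_r).$$
*If the cone is simplicial, suppose also that every column of every $Z_t$ has 1-norm at most $\sqrt{v/L}$. If*
$$g\le g_j\le g/\delta\ \text{ for all }j,\qquad Tg\le m\sigma^2,\qquad Kg\ge2m\sigma^2\delta^{-3} \tag{17}$$
*for some $g>0$ and $0<\delta\le\delta_0$, then the corresponding minimax regret is $\gtrsim m\sigma^2r\log(1/\delta)$.*

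*Proof.* Take $\delta_0\le\min\{\rho,\frac12\}$, and repeat the $T$ orders cyclically.

*The market.* Let $p=\lfloor m/4\rfloor$. Add $2p$ auxiliary assets on which $Q$ vanishes, and put $\sqrt{vL/(2p)}$ units of each in every basket. This adds $v/2$ to $\phi_I(b_i)$. Any further assets needed to reach $m$ are adjoined to the core with zero holdings and no interactions. In the simplicial case, all added assets are sell-only. For $F\in\mathbb R^{p\times r}$ with $\|F\|_2\le\delta$ and $|F_{ij}|\le m^{-1/2}$, define
$$O=\frac1{\sqrt2}\begin{pmatrix}I_p\\-I_p\end{pmatrix},\qquad \Theta_F=\begin{pmatrix}I&WF^TO^T\\OFW^T&I\end{pmatrix}.$$
These data arise from (1) with
$$\tau=1,\quad\mu=2/\sigma^2,\quad C=\sigma^2Q/4,\quad C_e=\sigma^2I/8,\quad\Gamma=0,\quad H=\tfrac12(\Theta_F-\tfrac12I)\succeq0.$$
Condition (4) holds. The market prices carry no information about $F$. The execution prices reveal $\Theta_FX_t$ with independent Gaussian errors of variance $\sigma^2/2$.

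*An approximate optimum.* Let $B_t^0$ sell the auxiliary assets at a constant rate. Then $O^TB_t^0=0$. Put
$$X_t^0=\begin{pmatrix}A_t\\B_t^0\end{pmatrix},\qquad \tilde X_t=\begin{pmatrix}A_t\\B_t^0-OFZ_t\end{pmatrix}.$$
The rows of $Z_t$ sum to zero. In the simplicial case, the entries of $OFZ_t$ are at most $\sqrt{v/(2mL)}$ in absolute value, while those of $B_t^0$ are at least $\sqrt{v/(2pL)}$. Thus $\tilde X_t$ is feasible.

The strategy $X_t^0$ minimizes $J_I$, and the auxiliary block of $\nabla J_I(X_t^0)$ is constant in time. Hence $\langle\nabla J_I(X_t^0),X-\tilde X_t\rangle\ge0$ for every feasible $X$. A direct calculation gives
$$\nabla J_{\Theta_F}(\tilde X_t)=\nabla J_I(X_t^0)-\begin{pmatrix}WF^TFZ_t\\0\end{pmatrix}.$$
Since $\Theta_F\succeq I/2$, strong convexity yields $\|X_t^*-\tilde X_t\|\le2\delta^2\|Z_t\|$. It also yields $\|X_t-X_t^*\|^2\le4\Delta_t$. Consequently every policy satisfies
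$$\|X_t-\tilde X_t\|^2\le8\Delta_t+8\delta^4\|Z_t\|^2. \tag{18}$$

*The prior.* Let $a=c_1\delta/\sqrt m$. First give the entries of $F$ independent densities $a^{-1}\cos^2(\pi x/2a)$ on $[-a,a]$. A matrix with independent centered entries bounded by $a$ has expected spectral norm at most an absolute constant times $a(\sqrt p+\sqrt r)$; see Vershynin (2018, §4.4). For a small absolute $c_1\le1$, the event $\|F\|_2\le\delta/2$ therefore has probability at least $\frac12$.

Multiply this density by $\theta(\|F\|_2)^2$ and normalize. Here $\theta$ equals one on $[0,\delta/2]$, decreases linearly to zero at $\delta$, and vanishes thereafter. The resulting prior has density $\varpi^2$, where $\varpi$ is Lipschitz and is supported on admissible matrices $F$. The spectral norm is 1-Lipschitz in each entry, so
$$\int(\partial_{ij}\varpi)^2\lesssim a^{-2}+\delta^{-2}\lesssim m/\delta^2.$$
The van Trees inequality (Gill and Levit (1995)) states that every estimator satisfies
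$$\mathbf E(\hat F_{ij}-F_{ij})^2\ge\Big(\mathcal I_{ij}+4\int(\partial_{ij}\varpi)^2\Big)^{-1}, \tag{19}$$
where $\mathcal I_{ij}$ is the prior mean of the Fisher information about $F_{ij}$.

*The estimate.* Let $K'$ be the smallest multiple of $T$ with $K'g\ge m\sigma^2\delta^{-3}$. By (17), $K'g\le2m\sigma^2\delta^{-3}$ and $K'\le K$. Let $\bar R$ be the prior mean of the regret of a given policy; we may assume that it is finite. By (17) and (18),
$$\mathcal E\stackrel{\rm def}{=}\mathbf E\sum_{t\le K'}\|X_t-\tilde X_t\|^2\le8\bar R+16m\sigma^2r. \tag{20}$$

Denote the core and auxiliary blocks of $X_t$ by $A_t'$ and $B_t$. Let $\hat F^u$ minimize $\sum_t\|O^TB_t+\hat FZ_t\|^2$, where $t$ runs over the $u$th cycle of orders. Least squares is an orthogonal projection, so
$$T\sum_{i,j}g_j(\hat F^u_{ij}-F_{ij})^2\le\sum_t\|O^TB_t+FZ_t\|^2\le\sum_t\|X_t-\tilde X_t\|^2, \tag{21}$$
with the sums over that cycle.

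The score of the observations is a sum of martingale differences. The information in the first $u$ cycles is therefore
$$\mathcal I_{ij}=\frac2{\sigma^2}\mathbf E\sum_{t\le uT}\big(\|e_j^TW^TA_t'\|^2+\|e_i^TO^TB_t\|^2\big)\le\frac4{\sigma^2}\big(2uTg_j+\mathcal E_j+\mathcal E_i'\big).$$
Here $\mathcal E_j$ and $\mathcal E_i'$ are the contributions to $\mathcal E$ of the directions $We_j$ and $Oe_i$. We used $\sum_lF_{il}^2g_l\le\delta g\le g_j$.

These contributions have total at most $\mathcal E$, and $r\le4p$. Hence $\mathcal E_j+\mathcal E_i'\le10\mathcal E/r$ for at least a quarter of the pairs $(i,j)$. Apply (19) to these pairs and sum (21) over the cycles:
$$\mathcal E\gtrsim m\sigma^2r\sum_{u=1}^{K'/T}\frac{Tg}{m\sigma^2\delta^{-2}+\mathcal E/r+uTg}.$$
Put $x=\mathcal E/(m\sigma^2r)$. Comparison with an integral, using $Tg\le m\sigma^2$, gives
$$x\gtrsim\log\Big(1+\frac{\delta^{-3}}{2\delta^{-2}+x}\Big).$$
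Whether or not $x\le\delta^{-2}$, it follows that $x\gtrsim\log(1/\delta)$. For $\delta_0$ small enough, (20) gives $\bar R\gtrsim m\sigma^2r\log(1/\delta)$. □

### 5.2 Unconstrained Strategies

*Proof of the lower bound in Theorem 2.1(a).* Let $L=\min\{N,\lfloor\Lambda^{1/100}\rfloor\}$ and $p=\lfloor\ell/400\rfloor$. For large $c_0$, we have $L\ge4$ and $p\ge1$. Define $j_1=1$ and $j_{i+1}=\lceil(1+1/p)j_i\rceil$. Then $j_2=2$, and induction gives $j_i+p\le p(1+1/p)^i$. Since $N\le\Lambda$, we can choose $m_0$ with
$$2\le m_0\le m/2,\qquad j_{m_0}\le L/2,\qquad m_0\gtrsim\min\{m,\ \ell\log(1+N/\ell)\}.$$

Use the notation of §4.1 with $L$ periods, and put $q_i=\omega_{j_i}$. The core has $Q=\operatorname{diag}(q_1,\dots,q_{m_0})$ and one order $S=\sqrt{v/m_0}\,\mathbf 1$. Every basket equals $S/d$. Comparison with immediate liquidation shows that $\phi_I(S)\le v/2$ and that the optimal strategy satisfies $\|A\|^2\le v$. By (14),
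$$(A\psi_{j_l})_i=\frac12\sqrt{\frac v{m_0}}\;q_i^{1/2}\,\mathcal C_{il}\,q_l^{-1/2}\,\psi_{j_l}(1),\qquad \mathcal C_{il}=\frac{2\sqrt{q_iq_l}}{q_i+q_l}. \tag{22}$$

Since $\omega_j/j$ increases for $1\le j\le L/2$, we have $\log(q_{i+1}/q_i)\ge1/(2p)$. Cauchy's determinant formula shows that $\mathcal C\succ0$ and that
$$(\mathcal C^{-1})_{ii}=\prod_{l\ne i}\Big(\frac{q_i+q_l}{q_i-q_l}\Big)^2\le\exp\Big(4\sum_{k\ge1}\log\coth\frac k{4p}\Big)\le e^{2\pi^2p}.$$
The last step uses $\int_0^\infty\log\coth x\,dx=\pi^2/8$. Thus $\lambda_{\min}(\mathcal C)\ge e^{-20p}/m_0$.

In (22), we have $2/L\le\sqrt{q_i}\le2$, $\psi_{j_l}(1)\ge L^{-1/2}$ and $m_0\le L$. Therefore, for large $\Lambda$,
$$AA^T\succeq\tfrac14vL^{-6}e^{-40p}I\succeq v\Lambda^{-1/5}I.$$
Let the columns of $W$ be an orthonormal basis of $S^\perp$ for which $W^TAA^TW$ is diagonal. Lemma 5.1 applies with $T=1$, $r=m_0-1$, $\delta=\Lambda^{-1/5}$ and $g=v\delta$. It gives $\mathcal R\gtrsim m\sigma^2m_0\ell$. □

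### 5.3 Sell-Only Strategies

We next construct a cone that forces the optimal strategy to use new directions for each order and for a fixed fraction of the periods.

**Proposition 5.1.** *Let $L=4n$ for an integer $n\ge1$, and let $0<h\le1/L$. There is an $L$-period problem with impact matrix $I$, a simplicial cone, and $T\asymp h^{1-d}$ orders of the form (5), such that:*

(a) *it has $m_0\asymp TL$ assets, and $\phi_I(b_i)\le v/2$ for each basket;*

(b) *there is a matrix $W$ with $r=nT$ orthonormal columns, orthogonal to the orders, such that $Z_t=W^TX_I^*(S_t)$ satisfies $\frac1T\sum_tZ_tZ_t^T=gI$, where $g\asymp vh^{d+1}/L$ and $Tg\le v$;*

(c) *every column of every $Z_t$ has 1-norm at most $\sqrt{v/L}$.*

*Proof.* We specify the trades and their multipliers first, and then choose a cone for which they satisfy the optimality conditions.

*A scalar profile.* Let $\gamma_s=(2L-s)/L^2$. Starting from $f_L=1$ and $B_L=0$, define, for $k=L-1,\dots,0$,
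$$B_k=B_{k+1}+\gamma_{k+1}f_{k+1},\qquad f_k=f_{k+1}+\gamma_{k+1/2}B_k.$$
Since $1/L\le\gamma_s\le2/L$ on $[0,L]$, we have $1\le f_k\le e^4$ and $(L-k)/L\le B_k\le e^4$. For $1\le k,l\le L$, put
$$\Psi(k,l)=f_kf_l+\gamma_lf_l\sum_{j=1}^{k-1}B_j,\qquad \Upsilon(k,l)=\Psi(k,l)-\Psi(l,l).$$
The recursion gives
$$\Psi(k+1,l)-\Psi(k,l)=f_lB_k\,(k+\tfrac12-l)/L^2.$$
Write $\bar k=\min\{k,3n\}$. Sum these differences, using $B_j\ge\frac14$ for $j\le3n$. This shows that
$$\Upsilon(k,l)\ge\frac{(\bar k-\bar l)^2}{8L^2},\qquad\text{and}\qquad\Upsilon(k,l)>0\ \text{ for }k\ne l. \tag{23}$$

*The trades.* Let $\nu=2/(3\sqrt d)$. The center of the cube $[\nu,2\nu]^d$ is a unit vector. We can therefore choose a set $\mathcal A$ of $T\asymp h^{1-d}$ unit vectors in this cube, with mutual distances at least $h$. For $\alpha,\alpha'\in\mathcal A$, we have $\frac49\le\langle\alpha,\alpha'\rangle\le1$.

Set $\zeta=1/100$ and $\epsilon=\zeta h/4$. A small $\eta\in(0,1)$ will be chosen below. For $1\le k\le L$, define three vectors.

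- Let $u_k=(f_k,\eta e_k)\in\mathbb R^{1+L}$. These vectors are linearly independent.
- For $k\le2n$, let $o_k\in\mathbb R^2$ be the unit vector with angle $\pi\min\{k,n\}/n$, and let $o_{k+2n}=-o_k$. Then $\sum_ko_k=0$ and $\|o_k-o_l\|\le4\pi|\bar k-\bar l|/L$.
- Let $\chi_k=\epsilon_ke_k-\epsilon_{k-1}e_{k-1}\in\mathbb R^L$. Here $\epsilon_0=\epsilon_L=0$, $\epsilon_k=\epsilon$ for odd $k<2n$, and $\epsilon_k=\eta$ otherwise. Then $\sum_k\chi_k=0$ and $\chi_k\perp e_L$.

Index the coordinate vectors of $\mathbb R^T$ by $\mathcal A$. In dimension $m_0=d(1+L)+2+TL$, define
$$n_{\alpha k}=(\alpha\otimes u_k,\ \zeta o_k,\ e_\alpha\otimes\chi_k).$$
With $u=\sum_ku_k$, these trades sum over $k$ to $S_\alpha=(\alpha\otimes u,0,0)$. This order combines the baskets $b_i=\nu(e_i\otimes u,0,0)$ with weights in $[1,2]$.

*The multipliers.* Choose $\beta,w\in\mathbb R^{1+L}$ such that, for every $l$,
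$$\beta^Tu_l=\gamma_lf_l,\qquad w^Tu_l=\Psi(l,l)+\eta^2+\zeta^2+\|\chi_l\|^2.$$
Let $Q$ equal $I_d\otimes\beta\beta^T$ on the first block and zero elsewhere. The gradient of $J_I$ with respect to $n_k$ is $n_k+\sum_{j=1}^{k-1}Qx_j$, and $\beta^T\sum_{l>j}u_l=B_j$. At the strategy $(n_{\alpha k})_k$, this gradient therefore differs by a vector independent of $k$ from
$$a_{\alpha k}=\Big(\alpha\otimes\Big(u_k+\beta\sum_{j=1}^{k-1}B_j-w\Big),\ \ \zeta o_k,\ \ e_\alpha\otimes(\chi_k+e_L)\Big).$$
Since $\alpha,\alpha',o_k,o_l$ are unit vectors, expansion gives
$$\begin{aligned}\langle a_{\alpha k},n_{\alpha'l}\rangle={}&\langle\alpha,\alpha'\rangle\Upsilon(k,l)+\frac{\zeta^2}2\big(\|\alpha-\alpha'\|^2-\|o_k-o_l\|^2\big)\\&+1_{\alpha=\alpha'}\langle\chi_k,\chi_l\rangle-\langle\alpha,\alpha'\rangle\big(\|\chi_l\|^2+\eta^21_{k\ne l}\big).\end{aligned} \tag{24}$$
This is zero when $(\alpha,k)=(\alpha',l)$. We claim that it is positive for all other pairs when $\eta$ is small.

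By (23), $\frac{\zeta^2}2\|o_k-o_l\|^2\le64\pi^2\zeta^2\Upsilon(k,l)\le\frac19\Upsilon(k,l)$. Thus the first line of (24) is at least
$$\tfrac13\Upsilon(k,l)+\tfrac{\zeta^2}2\|\alpha-\alpha'\|^2,$$
which is positive for distinct pairs. If $l\le2n$, it is at least $\min\{1/(24L^2),\zeta^2h^2/2\}=8\epsilon^2$. At $\eta=0$, the second line of (24) vanishes for $l>2n$ and is at least $-2\epsilon^2$ for $l\le2n$. The right side of (24) is continuous in $\eta$, and there are finitely many pairs. This proves the claim.

*The cone.* The vectors $a_{\alpha k}$ are linearly independent. Indeed, consider the third block. If $\sum_ks_k(\chi_k+e_L)=0$, then $s_k=s_{k+1}$ for $k<L$ and $\sum_ks_k=0$.

Each $a_{\alpha k}$ has nonnegative inner product with every trade. The same holds for the baskets, because $\langle a_{\alpha k},b_i\rangle=\nu\alpha_i\langle a_{\alpha k},S_\alpha\rangle$. The set of all vectors with these two properties has nonempty interior, since $(\mathbf 1\otimes e_1,0,0)$ has positive inner product with every trade and basket. Extend the $a_{\alpha k}$ to a basis chosen from this set. Let $\mathcal K$ consist of the vectors that have nonnegative inner product with every basis vector.

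The cone $\mathcal K$ is simplicial and contains all the trades and baskets. For any feasible strategy $(n'_k)$ for $S_\alpha$, the derivative of $J_I$ at $(n_{\alpha k})_k$ toward $(n_k')$ is
$$\sum_k\langle a_{\alpha k},n_k'-n_{\alpha k}\rangle=\sum_k\langle a_{\alpha k},n_k'\rangle\ge0.$$
Hence $(n_{\alpha k})_k$ is optimal for $S_\alpha$.

*Scaling.* Selling $b_i$ at a constant rate costs at most $\|u\|^2/(2L)+LB_0^2/2\le c_2L$, for an absolute constant $c_2\ge1$. Multiply all baskets and trades by $\sqrt{v/(2c_2L)}$. This preserves optimality and gives (a).

Let the columns of $W$ be the coordinate vectors $(0,0,e_\alpha\otimes e_j)$ with $j$ odd and $j<2n$. Such a coordinate is used only by order $\alpha$, in periods $j$ and $j+1$. Its values there, before scaling, are $\epsilon$ and $-\epsilon$. This gives (c), and gives (b) with $g=\epsilon^2v/(c_2LT)$. □

*Proof of the lower bound in Theorem 2.1(b).* Let $c_3=c_3(\rho,d)$ be large, and take $\Lambda'$ with $4^{d+2}c_3\le\Lambda'\le\Lambda$. Let $L$ be the largest multiple of four not exceeding $\min\{N,(\Lambda'/c_3)^{1/(d+2)}\}$. Put $h=(c_3L/\Lambda')^{1/(d+1)}$, so that $h\le1/L$. Proposition 5.1 gives $Kg\gtrsim c_3m\sigma^2$. For $c_3$ large enough, (17) therefore holds with $\delta=\delta_0$. With $c_3$ now fixed,
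$$r\asymp m_0\asymp Lh^{1-d}\asymp\min\{(\Lambda')^{d/(d+2)},\ N^{2/(d+1)}(\Lambda')^{(d-1)/(d+1)}\}.$$
The last expression is continuous in $\Lambda'$, and is $\lesssim1$ at the smallest admissible value. Hence, for $m\ge c_0$, we can choose $\Lambda'$ so that $m_0\le m/2$ and $r\gtrsim\Phi$. Lemma 5.1 gives $\mathcal R_+\gtrsim m\sigma^2\Phi$. This completes the proof of Theorem 2.1. □

### 5.4 Asymmetric Permanent Impact

Under symmetry, the prices reveal the gradient of the objective at the executed strategy, up to noise. Without symmetry, that gradient also involves $\Gamma^Tn_k$, which is not observed. The next result shows the consequence. Regret is again the total excess mean-variance cost.

**Proposition 5.2.** *Let $m\ge2$, $N=2$, $\tau=1$, $\mu=0$, $H=I/2$, $C=\sigma^2I$ and $C_e=0$. Let every order equal $S=2\sqrt v\,e_1$, and let trading be unconstrained. For every policy, there is a matrix $\Gamma$ with $\|\Gamma\|_2\le\rho$ for which*
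$$R\gtrsim\min\{Kv,\ m\sigma\sqrt{Kv}\}.$$

*Proof.* Let $\delta^2=\min\{\rho^2,(m-1)\sigma/\sqrt{40Kv}\}$. Take $\Gamma=e_1\gamma^T$, where $\gamma_1=0$ and the other entries are independent and uniform on $\{\pm\delta/\sqrt{m-1}\}$. Writing $n_1=S/2+u$, the expected cost is
$$v+\|u\|^2+(\sqrt v-u_1)\gamma^Tu.$$
Its minimizer has $u_i^*=-2\sqrt v\,\gamma_i/(4-\delta^2)$ for $i\ge2$. The excess cost is at least $\frac12\|u-u^*\|^2$.

Let $\bar R$ be the regret averaged over $\gamma$. If $\bar R>Kv\delta^2$, we are done. Otherwise, note that reversing the sign of $\gamma_i$ changes the law of the observations by the Kullback–Leibler divergence $4\gamma_i^2\sigma^{-2}\mathbf E\sum_tu_{ti}^2$. Its average over $i\ge2$ and $\gamma$ is at most
$$\frac{4\delta^2(4\bar R+Kv\delta^2)}{(m-1)^2\sigma^2}\le\frac12.$$
By Pinsker's inequality, the average total variation distance is at most $\frac12$. In each execution, the event $u_{ti}u_i^*\le0$ therefore has average probability at least $\frac14$. Thus $\bar R\ge Kv\delta^2/32$. □

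In this example, the average excess cost remains a fixed fraction of $v$ until $K$ is of order $m^2\sigma^2/v$. Under the assumptions of Theorem 2.1, it falls below any fixed fraction of $v$ once $K$ is a sufficiently large multiple of $m\sigma^2/v$, and that multiple does not depend on $m$.

## 6 Concluding Remarks

For symmetric impact known up to a fixed relative error, the cost of learning is bounded through the effective dimension of the optimal trades. When orders combine a fixed number of baskets with comparable weights, Theorem 2.1 shows that this bound is minimax optimal in the stated range. It is optimal up to constants without constraints, and up to one logarithm with the sell-only constraint.

The results give statistical counterparts to the observations of Moazeni, Coleman and Li (2008). Symmetry separates a linear from a quadratic number of executions, and risk aversion caps the effective noise level. The sell-only constraint acts differently. It may damp the response to a given perturbation, as in their simulations, but it can also increase the number of directions whose impact must be learned.

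The lower bounds concern worst-case markets. Those in Theorem 2.1 use execution noise and a singular covariance matrix $C$. The sell-only construction also places no bound on the condition number of the reference matrix. We have not determined the sell-only rate for diagonal reference matrices, or for basket weights that approach zero. Policies that revise a schedule during an execution, and transient price impact, are also outside the present analysis.
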